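# The Critical Error Rate of Sampling Boosting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sampling boosting fits each weak learner to a weighted bootstrap sample of the $n$ training points. With a linear loss it is bagging. Its known guarantees assume, directly or through a capacity bound, that success on the resample carries over to the weighted data. We drop this assumption and find a phase transition. With the exponential loss and small steps, any learner whose resample error stays below a constant $q<q^*=0.09758\ldots$ is boosted to zero training error in $O(\log n)$ iterations, however badly it overfits. For $q>q^*$, even an exact error minimizer can leave a constant fraction of the data misclassified for $e^{\Omega(n)}$ iterations. For the logistic loss and the Huberized versions of both losses, the threshold lies between $0.0970$ and $0.0976$. We also show that resamples of one or two points lead to the $l_2$ maximum margin classifier on all separable data, while resamples of any larger fixed size can drive the training error to 100%.

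## 1. INTRODUCTION

Freund and Schapire [5] and Breiman [2] ran AdaBoost by drawing $n$ points according to the current weights and passing them to an unweighted learner. Rosset [12] observed that this implementation contains bagging [1] as the case of a linear loss. He connected the two methods through "Huberized" losses, and argued that these losses retain the boosting property and the margin maximizing property.

The bootstrap step creates this connection, but it plays no part in the arguments for either property. Like the analyses in [6, 4, 14], Theorem 3 of [12] assumes that the chosen hypothesis has small error on the *weighted training data*. The algorithm only gives it small error on the *resample*. Uniform convergence closes the gap if the dictionary has VC dimension $d$ and the resample has order $d/(1/2-q)^2$ points, where $q$ is the learner's error [8]. That argument says nothing about learners whose capacity is comparable to $n$, such as the large trees used in bagging and sometimes in boosting [12, 15]. So we ask:

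> How accurate must a learner be on its own bootstrap sample for sampling boosting to boost it?

A natural guess comes from equal weights. The less frequently drawn half of the data makes up a fraction $1/2-1/e\approx0.132$ of a bootstrap sample. A hypothesis with 13.2% resample error may therefore be no better than a coin.

This guess is wrong, because boosting can move its own weights to a worse position. The true threshold is

$$q^*=\frac{\nu e^{-\nu}(1-\ln2)}{\nu-\ln2}=0.09758\ldots,\qquad\text{where }\nu>0\text{ solves }(1+\nu)e^{-\nu}=\tfrac12 .$$

Section 3 proves convergence below $q^*$, with no assumption on capacity or stability. Section 4 proves exponentially long failure above it, on problems that boosting by reweighting solves in $O(\log n)$ iterations. Section 5 turns to margin maximization. All results concern the training data in 2-class classification.

## 2. SAMPLING BOOSTING AND ITS THRESHOLD

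The algorithm has the following inputs:

- Data $\{\mathbf x_i,y_i\}_{i=1}^n$ and a finite dictionary $\mathcal H$ of $\pm1$-valued classifiers, closed under negation. The *pattern* of $h$ is the vector $a$ with $a_i=y_ih(\mathbf x_i)$.
- A loss $C(m)$ with weight function $w=-C'$, scaled so that $w(0)=1$. We call $C$ *admissible* if it is the exponential loss, the logistic loss, or one of these continued linearly to the left of a knee $m^*$, as in [12]. If there is no knee we put $m^*=-\infty$.
- A step size $\epsilon$ and a resample size $k=cn$. The bootstrap is $c=1$.

**ALGORITHM 1.** *Sampling boosting*

1. Set all margins $m_i$ to $0$.
2. For $t=1,2,\ldots$

   (a) Put $\mu_i=k\,w(m_i)/\sum_jw(m_j)$.

   (b) Draw $k$ points independently with probabilities $\mu_i/k$. Let $N_i$ count the draws of point $i$.

   (c) Choose $h$ uniformly among the members of $\mathcal H$ with the fewest errors on the resample. Let $a$ be its pattern.

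   (d) Add $\epsilon h$ to the model, so that $m_i\leftarrow m_i+\epsilon a_i$.

Comments:

1. We count point $i$ as misclassified if $m_i\le0$.
2. A problem is *$q$-learnable* if every weighting of the data admits an $h\in\mathcal H$ with weighted error at most $q$. Step 2(c) then always has resample error at most $q$.
3. For an admissible loss, $w$ is positive and nonincreasing, and $\log w$ is 1-Lipschitz. To the right of $m^*$, $w$ is smooth with negative derivative. It is bounded except for the pure exponential loss.

The median of a Poisson variable jumps from 0 to 1 at mean $\ln2$, and from 1 to 2 at mean $\nu=1.67834\ldots$ These two values determine the threshold. Define

$$\kappa=\frac{\nu e^{-\nu}}{\nu-\ln2}=0.31802\ldots,\qquad q^*(c)=\kappa\Big(1-\frac{\ln2}{c}\Big).$$

We also use the function

$$G(\mu,\theta)=E\min(\mathrm{Poi}(\mu),\theta)-\theta/2 .$$

It equals $\theta(\frac12-e^{-\mu})$ for $0\le\theta\le1$, and $\frac\theta2-e^{-\mu}(\theta+(\theta-1)\mu)$ for $1\le\theta\le2$. In particular,

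$$G(\ln2,\theta)=0\ \ (0\le\theta\le1),\qquad G(\nu,\theta)=\nu e^{-\nu}\ \ (1\le\theta\le2).\tag{1}$$

## 3. BOOSTING BELOW THE THRESHOLD

In this section step 2(c) may be replaced by *any* rule that errs on at most $qk$ of the draws. The rule may be an adversary who sees all the data and the whole history. One-step expectations are conditional on the past.

### 3.1 What the resample certifies

**LEMMA 1.** *For any $\theta_i\ge0$ fixed before the draw,*

$$E\sum_i\theta_ia_i\ \ge\ 2\sum_iG(\mu_i,\theta_i)-2qk .$$

PROOF. For either value of $a_i$,

$$\theta_ia_i\ge2\min(N_i,\theta_i)-\theta_i-2N_iI\{a_i=-1\}.$$

Sum over $i$ and take expectations. A binomial variable is smaller in the convex order than the Poisson variable with the same mean, so $E\min(N_i,\theta_i)\ge E\min(\mathrm{Poi}(\mu_i),\theta_i)$. □

Taking $\theta_i$ proportional to $\mu_i$ bounds the usual weighted edge. The exact threshold will come from an affine choice. Let $\alpha\mu+\beta$ be the line with value $2\kappa$ at $\ln2$ and value $2-(\frac12-\kappa)/(\nu e^{-\nu})$ at $\nu$. Then $\alpha=0.7949\ldots$ and $\beta=0.0850\ldots$

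**LEMMA 2.** *For $\mu\ge0$ let $f(\mu)=G(\mu,\theta(\mu))-\kappa(\mu-\ln2)$.*

*(a) If $\theta(\mu)=\alpha\mu+\beta$, then $f\ge0$ everywhere and $f\ge\beta$ on $[0,0.1]$.*

*(b) If $\theta(\mu)=\frac78\mu$, then $f\ge-0.0005$ everywhere.*

PROOF. Let $\lambda\in[0.79,0.875]$ be the slope of $\theta$. Let $p_l$ and $F_l$ be the mass function and distribution function of $\mathrm{Poi}(\mu)$ at $l$. Where $l<\theta<l+1$,

$$f'=\lambda/2+(1-\lambda)F_l-(l+1-\theta)p_l-\kappa .\tag{2}$$

*The range $\theta\le2$.* We have

$$f''=\begin{cases}e^{-\mu}(2\lambda-\theta),&\theta<1,\\ e^{-\mu}\,[\mu(1+2\lambda-\theta)+\theta-2],&1<\theta<2.\end{cases}$$

The bracket is concave in $\mu$ and positive at both ends of its range. Hence $f$ is convex on each of the two pieces. The first piece contains $\ln2$ and the second contains $\nu$. By (1), $f$ vanishes at both points, and by (2),

$$f'(\ln2)=\tfrac12\theta(\ln2)-\kappa,\qquad f'(\nu)=\tfrac12-(2-\theta(\nu))\nu e^{-\nu}-\kappa .$$

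In case (a) both derivatives are zero, so $f\ge0$. For $\mu\le0.1$ we have $f\ge\kappa(\ln2-0.1)-\theta/2>0.1>\beta$.

In case (b), $|f'(\ln2)|<0.015$ and $0<f'(\nu)<0.016$. On $[0,8/7]$ we have $f''\ge\frac34e^{-8/7}>0.23$, so $f\ge-0.015^2/0.46$. On $[8/7,\nu]$ the function $f''$ is log-concave and exceeds $0.3$ at both ends, so $f\ge-0.016^2/0.6$. Both bounds exceed $-0.0005$. On $[\nu,16/7]$ convexity gives $f\ge0$.

*The range $\theta\ge2$.* The value $\theta=2$ is reached at $\mu\approx2.409$ in case (a) and at $\mu=16/7$ in case (b). In both cases

$$f=1-e^{-\mu}(2+\mu)-\kappa(\mu-\ln2)>0.05$$

at that point. For $l\ge2$ we have $\mu\le(l+1)/\lambda\le2l$. Hence $F_l\ge p_l+p_{l-1}\ge1.5p_l$. Also $p_l\le2e^{-2}<0.271$. Writing $x=l+1-\theta$, equation (2) gives

$$f'\ge0.076-0.271\,(x-0.315)_+ .$$

Over $x\in[0,1]$ the right side has positive integral, and its negative part has integral below $0.023$. So $f$ increases across each complete piece, and falls by less than $0.023/0.79<0.03$ within a piece. It therefore stays positive. □

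### 3.2 The boosting property

**THEOREM 3.** *Suppose the resample error is at most $q$ in every iteration.*

*(a) For the exponential loss, let $\Delta=q^*(c)-q>0$ and $\epsilon\le\Delta/2$. For each $t$, with probability at least $1-e^{-\Delta^2t/50}$,*

$$\frac1n\sum_ie^{-m_i(t)}\le\Big(1+\frac{3c}\Delta\Big)e^{-\epsilon\Delta t/2}.$$

*(b) For any admissible loss, let $\Delta=q^*(c)-0.0005/c-q>0$ and $\epsilon\le\Delta$. Then*

$$\sum_{t\ge0}E\Big[\frac1n\sum_iw(m_i(t))\Big]\le\frac{C(0)}{\epsilon\Delta}.$$

*In both cases all margins tend to $+\infty$ almost surely.*

Both averages bound the training error. Thus (a) gives zero training error after $O(\log n)$ iterations, and (b) after $O(n)$ iterations in expectation.

PROOF. (b) Put $W=\sum_iw(m_i)$. Lemmas 1 and 2(b) give $E\sum_i\frac78\mu_ia_i\ge2k\Delta$, and so $E\sum_iw(m_i)a_i\ge2\Delta W$. Since $\log w$ is 1-Lipschitz,

$$C(m\pm\epsilon)\le C(m)\mp\epsilon w(m)+\epsilon^2w(m).$$

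The total loss is positive and falls in expectation by at least $\epsilon\Delta W$ per iteration. Summing proves the bound. It follows that $W\to0$ almost surely, so all margins diverge.

(a) We build a potential whose gradient is close to $(\alpha\mu_i+\beta)_i$. Since $\Delta>0$ we have $c>\ln2$. Hence $n<1.45k$ and $K_0:=\alpha k+\beta n<k$. Put

$$\delta=\frac\Delta3,\qquad\phi=-\log\Big(\frac1n\sum_je^{-m_j}\Big),\qquad V=K_0\phi-\beta\sum_j\log(\mu_j+\delta).$$

Here $\mu_j=ce^{\phi-m_j}$ and $\partial\phi/\partial m_i=\mu_i/k$. With $z_j=\delta/(\mu_j+\delta)$,

$$\frac{\partial V}{\partial m_i}=\alpha\mu_i+\beta(1-z_i)+\frac{\beta\mu_i}{k}\sum_jz_j .$$

These derivatives are nonnegative and sum to $K_0$, so one iteration changes $V$ by at most $k\epsilon$. They also give

$$\langle\nabla V,a\rangle\ge\sum_i(\alpha\mu_i+\beta)a_i-2\beta\sum_iz_i .$$

Lemma 2(a) implies $f(\mu_i)-\beta z_i\ge-\delta$: use $z_i\le1$ when $\mu_i\le0.1$, and $z_i\le10\delta$ otherwise. By Lemma 1,

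$$E\langle\nabla V,a\rangle\ge2k\Delta-2n\delta\ge k\Delta .$$

Along any direction $a\in\{\pm1\}^n$ we have $|\phi'|\le1$ and $-1\le\phi''\le0$. Consequently

$$(\log(\mu_j+\delta))''=z_j(1-z_j)(\phi'-a_j)^2+(1-z_j)\phi''\le1,$$

and $V''\ge-K_0-\beta n\ge-1.2k$. The expected gain in $V$ per iteration is therefore at least $k(\epsilon\Delta-0.6\epsilon^2)\ge0.7k\epsilon\Delta$.

By the Azuma–Hoeffding inequality, $V_t-V_0\ge k\epsilon\Delta t/2$ with probability at least $1-e^{-\Delta^2t/50}$. On the other hand,

$$V_t-V_0\le K_0\phi_t+\beta n\log(1+c/\delta).$$

Together these give $\phi_t\ge\epsilon\Delta t/2-\log(1+c/\delta)$, which is the claim. The Borel–Cantelli lemma gives almost sure divergence of the margins. □

## 4. FAILURE ABOVE THE THRESHOLD

Lemma 2(a) is tight when every $\mu_i$ equals $\ln2$ or $\nu$. We now build a dictionary that leads Algorithm 1 to these weights and holds it there.

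**THEOREM 4.** *Fix an admissible loss, $c\in(\ln2,\nu)$ and $q>q^*(c)$. There are $\rho,\epsilon_0>0$ such that every $\epsilon\in(0,\epsilon_0]$ admits a $\sigma>0$ with the following property. For all large $n$ there is a $q$-learnable problem on $n$ points on which, with probability at least $1-e^{-\sigma n}$, Algorithm 1 with $k=\lfloor cn\rfloor$ has training error at least $\rho$ at every iteration $t\le e^{\sigma n}$.*

PROOF. By decreasing $q$ we may assume that $q<1/2$ and that $qM$ is an integer for some integer $M$. We choose a small $\eta>0$, then $\epsilon$, then $\sigma$, and finally a large $n$. Constants in $O(\cdot)$ depend only on the loss, $c$ and $q$.

**The dictionary.** Put $\pi=(c-\ln2)/(\nu-\ln2)$, so that

$$\pi\nu+(1-\pi)\ln2=c,\qquad\pi\nu e^{-\nu}=c\,q^*(c).\tag{3}$$

Split the points into blocks $P,Q,R_1,R_2$, with $|P|=\pi n+O(1)$, $|R_j|=\eta^2n+O(1)$, and $|P|,|Q|$ even. A pattern is *balanced* on a block if it sums to zero there. The dictionary has one hypothesis for each of the following patterns.

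- *Good patterns and their negations.* Colour each block as evenly as possible with the residues modulo $M$. Let $g_j$ be $-1$ exactly on the colours $j+1,\ldots,j+qM$. Include all $\pm g_j$.
- *Decoys.* These are all patterns that are balanced on $P$, balanced or constant on $Q$, and equal to $+1$ on one of $R_1,R_2$ and $-1$ on the other.

Each point is misclassified by a fraction $q$ of the $g_j$, so the problem is $q$-learnable. As long as only decoys are chosen, the margins on $P$ sum to zero, and the margins on $R_1$ and $R_2$ equal $r$ and $-r$ for some $r$. The training error is then at least $\rho=\eta^2/2$. It suffices to show that only decoys are chosen.

**Regular states.** Let $s$ be the mean margin on $Q$, and define $s^*>\max(m^*,0)$ by $w(s^*)=\ln2/\nu$. Call $m^*\ge0$ the *flat case*. Define deviations $d_i$ and base points $b$ as follows:

- On $Q$: $d_i=m_i-s$ and $b=s$.
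- On $P$, if $m^*<0$: $d_i=m_i$ and $b=0$.
- On $P$, in the flat case: $d_i=(m_i-m^*)_+$ and $b=m^*$.

In every case $w(m_i)=w(b+d_i)$. Write avg for an average over a block $B\in\{P,Q\}$, and put $\bar d=\operatorname{avg}d_i$. This is zero except on $P$ in the flat case.

A state is *regular* if only decoys have been chosen and the following hold.

- (R1) $0\le s\le s^*+2\sqrt\eta$. If $s<s^*-\sqrt\eta$, then $d_i=0$ throughout $Q$.
- (R2) On both blocks, $\bar d\le2\eta$ and $\operatorname{avg}(|d_i|-3\eta)_+\le\eta^2$.
- (R3) For the pure exponential loss only: $|r|\le2$, and on both blocks $\operatorname{avg}(e^{-d_i}-e)_+\le A_0\eta^2$. Here $A_0$ is an absolute constant fixed in Step 4.

The initial state is regular. In Steps 1–4 we consider one iteration from a regular state. "W.h.p." means with conditional probability at least $1-e^{-\sigma'n}$, where $\sigma'>0$ may depend on $\eta$ but not on the state.

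**Step 1: the weights.** By (R2), $\operatorname{avg}|d_i|=O(\eta)$. A bounded $w$ is Lipschitz, and (R3) controls the unbounded case. So the weight vector is within $O(\eta n)$ in $l_1$ of the vector equal to $1$ on $P$, $w(s)$ on $Q$ and $0$ elsewhere.

Put $\hat\mu_B=k\,w(b+\bar d)/\sum_jw(m_j)$. Then $\operatorname{avg}|\mu_i-\hat\mu_B|=O(\eta)$, and

$$\hat\mu_P=\frac{c}{\pi+(1-\pi)w(s)}+O(\eta),\qquad\hat\mu_Q=\frac{c\,w(s)}{\pi+(1-\pi)w(s)}+O(\eta).\tag{4}$$

Both main terms are monotone in $s$ and equal $c$ at $s=0$. At $s^*$ they have nonzero derivatives, and by (3) they equal $\nu$ and $\ln2$. Hence $\hat\mu_B\in[0.6,1.7]$ and $\hat\mu_P\le\nu+O(\sqrt\eta)$.

**Step 2: a restoring force.** Generate the resample as the first $k$ arrivals of independent Poisson processes with rates $\mu_i$. Let $N_i^\pm$ be the counts at times $1\pm\eta^2$. W.h.p. $N_i^-\le N_i\le N_i^+$ for all $i$.

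Take independent $U_i$, uniform on $[0,1]$. Let $a^B$ be $+1$ on the half of $B$ with the largest scores $N_i+U_i$, and $-1$ on the rest. This is a uniform choice among the balanced patterns on $B$ with the fewest resample errors.

Let $T(\mu,\theta)=\Pr(\mathrm{Poi}(\mu)+U>\theta)$. For $l<\theta<l+1$, with $p_{-1}=0$,

$$\partial_\theta T=-p_l,\qquad\partial_\mu T=(\theta-l)p_l+(l+1-\theta)p_{l-1}.$$

For $\theta\in[\frac12,\frac52]$, the function $T$ is therefore Lipschitz in $\theta$ and in $\log\mu$, and both slopes are bounded away from zero when $\mu\in[\frac14,3]$. Define $\hat\theta$ by $T(\hat\mu_B,\hat\theta)=\frac12$. Then $\hat\theta\in[0.9,2.1]$.

As a function of $d_i$, the quantity $T(\mu_i,\theta)$ is bounded, and is smooth in a fixed neighbourhood of $0$ (one-sided on $P$ in the flat case). The only possible exception is $Q$ with $s<s^*-\sqrt\eta$, where all $d_i$ vanish. The error of its linear approximation at $0$ is thus $O(\min(d_i^2,|d_i|))$. Since

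$$\min(d^2,|d|)\le36\eta^2+2(|d|-3\eta)_+,$$

(R2) gives, uniformly in $\theta\in[\frac12,\frac52]$,

$$\operatorname{avg}T((1\pm\eta^2)\mu_i,\theta)=T(\hat\mu_B,\theta)+O(\eta^2).$$

Put $\theta^\pm=\hat\theta\pm A\eta^2$ with a large constant $A$. By Hoeffding's inequality, w.h.p. more than half of $B$ has $N_i^-+U_i>\theta^-$, and less than half has $N_i^++U_i>\theta^+$. On these events every point with $a_i^B=-1$ has $N_i\le2$, and

$$a_i^-\le a_i^B\le a_i^+,\qquad\text{where }a_i^\pm=\operatorname{sign}(N_i^\pm+U_i-\theta^\mp).\tag{5}$$

Given the past, the $a_i^\pm$ are independent across $i$, with means $2T(\mu_i,\hat\theta)-1+O(\eta^2)$. Moving $d_i$ a distance $\eta$ from $\bar d$ changes $T(\mu_i,\hat\theta)$ by order $\eta$. By monotonicity there is therefore a $\delta=\delta(\eta)\in(0,1)$ such that

$$Ea_i^+\le-\delta\ \text{ if }d_i\ge\bar d+\eta,\qquad Ea_i^-\ge\delta\ \text{ if }d_i\le\bar d-\eta.\tag{6}$$

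**Step 3: a decoy wins, and (R1) persists.** The best decoy makes no errors on $Q$, and w.h.p. makes $O(\eta^2n)$ errors on $R_1\cup R_2$. Its errors on $P$ are the sum of the smaller half of the counts. This sum equals

$$\sum_{i\in P}\big(\min(N_i,l)-l/2\big),$$

where $l\le2$ is the largest count in that half. Replace $N_i$ by $N_i^+$ and apply Hoeffding's inequality for $l=0,1,2$. By (1), (3) and Step 1, w.h.p. the best decoy makes at most

$$\pi n\,\nu e^{-\nu}+O(\sqrt\eta\,n)=k\big(q^*(c)+O(\sqrt\eta)\big)$$

errors. By Step 1, w.h.p. each $\pm g_j$ makes at least $k(q-O(\eta))$ errors. So for small $\eta$ a decoy is chosen.

The decoys form a product set. We may therefore take the chosen pattern to be $a^P$ on $P$, and either $a^Q$ or a constant on $Q$. W.h.p. the undrawn fraction of $Q$ is $e^{-\hat\mu_Q}+O(\eta)$, which rules out the constant $-1$. By (4), the following also hold w.h.p.

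- If $s<s^*-\sqrt\eta$, less than half of $Q$ is undrawn. The constant $+1$ is the only error-free option on $Q$, so it is chosen.
- If $s>s^*+\sqrt\eta$, at least $|Q|/2+\eta n$ points of $Q$ are undrawn. There are at least $2^{\lfloor\eta n\rfloor}$ error-free balanced patterns on $Q$, and one of them is chosen.

Thus (R1) persists when $\epsilon\le\sqrt\eta$. Moreover, as long as these events hold, at most $J=\lceil(s^*+1)/\epsilon\rceil$ iterations in total are constant on $Q$.

**Step 4: (R3) persists.** If $|r|\ge1$, then w.h.p. the block $R_j$ with negative margin receives more draws than the other, so $|r|$ decreases.

For the second condition, let $D=\{i\in B:d_i\le-\frac12\}$. By (R2), $|D|\le3\eta^2|B|$. Put

$$Y=\sum_{i\in D}e^{-d_i}I\{N_i^-\le2\}.$$

Since $N_i^-$ has mean at least $e^{-d_i}/2$,

$$Ee^{Y/4}\le\Big(1+\sup_{y>0}e^{y/4}\Pr(\mathrm{Poi}(y/2)\le2)\Big)^{|D|}.$$

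The supremum is finite, so w.h.p. $Y\le A_1\eta^2|B|$ for an absolute constant $A_1$.

Let $Z=\operatorname{avg}(e^{-d_i}-e)_+$ and $\epsilon\le\frac12$. A constant step leaves $Z$ unchanged. After a balanced step only points of $D$ contribute to $Z$, and the misclassified ones are counted in $Y$. The new value is therefore at most $e^{-\epsilon}Z+3\epsilon A_1\eta^2$. So $A_0=6A_1$ works.

**Step 5: (R2) persists.** In an iteration from a regular state, put $\xi_i=a_i^+$ if $d_i\ge\bar d+\eta$, and put $\xi_i'=-a_i^-$ if $d_i\le\bar d-\eta$. In all other cases set these variables to $-1$. Given the past, the $\xi_i$ are independent, and (6) with Hoeffding's lemma gives $Ee^{\delta\xi_i}\le e^{-\delta^2/2}$.

Fix a time $t\le e^{\sigma n}$, a set $\mathcal J$ of at most $J$ iterations up to $t$, and integers $j_i\ge0$. Sum $\xi_i$ over the last $j_i$ iterations up to $t$ that are outside $\mathcal J$, and then sum over $i$. The result exceeds $Kn$ with probability at most

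$$\exp\Big(-\delta Kn-\tfrac{\delta^2}2\sum_ij_i\Big).$$

Summing this bound over all $(j_i)$ gives at most $e^{-\delta Kn}(1-e^{-\delta^2/2})^{-n}$. If $\sigma$ is small in terms of $J$, there are at most $e^n$ pairs $(t,\mathcal J)$. Hence there is a $K=K(\eta)$, *independent of $\epsilon$*, such that with probability at least $1-e^{-n}$ all these sums are at most $Kn$. The same holds for $\xi'$. Assume both events.

Consider quantities $z_i$, $i\in B$, that stay fixed in the iterations of $\mathcal J$ and move by $\pm\epsilon$ in the others. Suppose that, between times $t_0$ and $t$, every move from a position $z_i\ge0$ is at most $\epsilon\xi_i$. Trace each $z_i$ back to the last time it was negative, or to $t_0$. This gives

$$\sum_i(z_i(t))_+\le\sum_i(z_i(t_0))_++(K+1)\epsilon n.\tag{7}$$

The same conclusion holds with $\xi'$ in place of $\xi$.

Now suppose that all states before time $t$ were regular and that the events of Steps 2–4 held. Take $\mathcal J$ to be empty for $P$, and to be the set of constant iterations for $Q$. By (5), we may apply (7) with $t_0=0$ to $z_i=d_i-3\eta$ and to $z_i=-d_i-3\eta$. On $P$ in the flat case we apply it to $z_i=m_i-m^*-3\eta$ instead. In each case

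$$\operatorname{avg}(|d_i|-3\eta)_+=O((K+1)\epsilon),$$

which is at most $\eta^2$ for small $\epsilon$.

It remains to bound $\bar d$ on $P$ in the flat case. Suppose $\bar d(t)>2\eta$. Let $t_0$ be the earliest time such that $\bar d\ge\eta$ throughout $[t_0,t]$. Then $\bar d(t_0)\le\eta+\epsilon$. During this interval every point with $m_i\le m^*$ has $d_i=0\le\bar d-\eta$, so (7) applies with $\xi'$ to $z_i=m^*-m_i$. The margins on $P$ sum to zero, so $\operatorname{avg}(z_i)_+=m^*+\bar d$. Hence $\bar d(t)\le\eta+O((K+1)\epsilon)$, a contradiction for small $\epsilon$.

By induction, all states up to time $e^{\sigma n}$ are regular, except with probability at most $e^{(\sigma-\sigma')n}+2e^{-n}$. This is at most $e^{-\sigma n}$ for small $\sigma$. □

Define the *critical error* of a loss as the supremum of those $q$ for which, for each sufficiently small $\epsilon$, Algorithm 1 reaches zero training error on all $q$-learnable problems within $\mathrm{poly}(n)$ iterations with probability at least $1/2$. Theorems 3 and 4 give the answer to our question.

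**COROLLARY 5.** *For $\ln2<c<\nu$, the critical error of the exponential loss is exactly $q^*(c)$. For every admissible loss it lies in $[q^*(c)-0.0005/c,\ q^*(c)]$.*

For the bootstrap, then, the critical error stays near 9.7% wherever the knee is placed. For bagging itself it is zero. To see this, take the dictionary consisting of the $\pm g_j$ and $\pm h$, where $h$ errs on a single point. For any $q>0$ and large $n$, bagging selects $h$ in almost all iterations.

## 5. SMALL RESAMPLES AND MARGIN MAXIMIZATION

Boosting by reweighting with small steps is associated with maximizing the $l_1$ margin [13]. Resampling can change the norm, and it can also destroy separation altogether. The boundary between these two outcomes lies between two draws and three.

Write $\mathbf v_i=(y_ih(\mathbf x_i))_{h\in\mathcal H}$. Represent the model by $\mathbf b\in\mathbb R^{\mathcal H}$, where choosing $h$ adds $\epsilon/2$ to $b_h$ and $-\epsilon/2$ to $b_{-h}$. Then $m_i=\langle\mathbf v_i,\mathbf b\rangle$. The data are *separable* if

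$$\gamma=\max_{\|\mathbf u\|_2=1}\min_i\langle\mathbf v_i,\mathbf u\rangle>0 .$$

The maximizer $\mathbf u$ is then unique. It is the hard margin support vector machine, without intercept, for the kernel $\sum_hh(\mathbf x)h(\mathbf x')$.

**THEOREM 6.** *Let $k\in\{1,2\}$. For separable data, any admissible loss and any $\epsilon>0$, almost surely $\|\mathbf b_t\|_2\to\infty$ and $\mathbf b_t/\|\mathbf b_t\|_2\to\mathbf u$.*

PROOF. Let the resample be $\{i,j\}$, possibly with $i=j$. Separability excludes $\mathbf v_i=-\mathbf v_j$, so the number $M_{ij}$ of hypotheses correct on both points is positive. For signs $a,a'$ we have

$$I\{a=a'=1\}-I\{a=a'=-1\}=(a+a')/2 .$$

The mean update given the resample is therefore $\epsilon(\mathbf v_i+\mathbf v_j)/(4M_{ij})$. Averaging over the resample, the mean update is $\sum_i\lambda_i\mathbf v_i$, where

$$\frac{\epsilon\mu_i}{k|\mathcal H|}\le\lambda_i\le\frac{\epsilon\mu_i}k .$$

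Let $\Lambda_t\ge\epsilon t/|\mathcal H|$ be the sum of all $\lambda_i$ over the first $t$ iterations. The strong law for bounded martingale differences gives

$$\langle\mathbf u,\mathbf b_t\rangle\ge\gamma\Lambda_t-o(t).$$

For a matching upper bound, put $m_0=\max(\min_im_i,m^*,0)\le\gamma\|\mathbf b\|+O(1)$. If $m_i\ge m_0$, then $\mu_i/k\le w(m_i)/w(m_0)\le2e^{-(m_i-m_0)}$. Hence

$$\sum_i\lambda_im_i\le\gamma\|\mathbf b\|\sum_i\lambda_i+O(1).$$

An update $\mathbf e$ raises $\|\mathbf b\|$ by at most $(\langle\mathbf b,\mathbf e\rangle+\epsilon^2)/\|\mathbf b\|$. Since $\|\mathbf b_t\|\to\infty$, the strong law now gives $\|\mathbf b_t\|\le\gamma\Lambda_t+o(t)$. Thus $\langle\mathbf u,\mathbf b_t\rangle/\|\mathbf b_t\|\to1$. □

With three draws the sign identity acquires a cubic term, and the conclusion fails.

**THEOREM 7.** *For each $k\ge3$ there is a separable problem on which Algorithm 1, with the exponential loss and any $\epsilon\in(0,1]$, almost surely sends every margin to $-\infty$.*

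PROOF. Let $n=2k+4$ and $H=\{1,2,3\}$. Let $\mathcal B$ consist of the balanced patterns that are not constant on $H$. Let $g$ be the pattern equal to $+1$ exactly on $H$. The dictionary contains $\pm g$, together with $L$ hypotheses for each pattern in $\mathcal B$, which differ only away from the training data. We choose $L$ below.

Write $\Sigma=a_1+a_2+a_3$. The average of the patterns in $\mathcal B$ with $\Sigma=1$ equals $1/3$ on $H$ and $-1/(n-3)$ elsewhere. Subtracting $g/6$ gives a positive vector, so the data are separable.

Let $S$ be the set of drawn points and put $j=|S\setminus H|$. If $H\not\subseteq S$, the best members of $\mathcal B$ make no errors. Otherwise they misclassify exactly one point of $S$, and it lies in $H$. Given the resample, it follows that:

- $-g$ is chosen with probability at most $1/L$;
- the same holds for $g$, unless $H\subseteq S$;
- $g$ is chosen with certainty if $S=H$.

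We claim that a uniformly chosen best member of $\mathcal B$ has $Ea_i<0$ at every undrawn point.

For $i\notin S\cup H$, balance and symmetry give $Ea_i=-(j+E\Sigma)/(n-3-j)$. This is negative for $j\ge1$, because $\Sigma=1$ has positive probability. It is negative for $j=0$, because then $E\Sigma\in\{\frac13,1\}$.

For $i\in H\setminus S$ there are three cases. If $|S\cap H|=2$, then $a_i=-1$. If $|S\cap H|=1$, then $Ea_i=(E\Sigma-1)/2<0$. If $S\cap H$ is empty, then $Ea_i=E\Sigma/3<0$, because the odds of $\Sigma=-1$ against $\Sigma=1$ are $(k+1):(k+1-j)$. This proves the claim.

There are finitely many resamples, so all these means are at most $-\delta$ for some $\delta\in(0,6/n]$ that does not depend on $L$.

Put $z_i=m_i-\min_lm_l$, and let $d$ be the margin vector minus its mean. Conditional on the resample and on a choice from $\mathcal B$,

$$E\langle d,a\rangle=E\langle z,a\rangle\le-\delta\|z\|_1+2\sum_{i\in S}z_i .$$

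When $H\subseteq S$, the quantity $\langle d,g\rangle=2\sum_{i\in H}z_i-\frac6n\|z\|_1$ obeys the same bound. The remaining choices have probability at most $2/L$ and satisfy $|\langle d,a\rangle|\le2\|z\|_1$. Also $E\sum_{i\in S}z_i\le k\sum_iz_ie^{-z_i}\le kn$, and $\|z\|_1\ge\|d\|_2$. So for $L\ge12/\delta$,

$$E\langle d,a\rangle\le-\tfrac\delta2\|d\|_2+2kn .$$

It follows that $\|d\|_2$ has drift at most $-\epsilon\delta/4$ whenever it exceeds $Y_0=12kn/\delta$. Its increments are at most $\epsilon\sqrt n$ in absolute value. By the martingale strong law, almost surely $\|d(t)\|_2=o(t)$, and the times with $\|d\|_2\le Y_0$ have lower density at least $\delta/(\delta+4\sqrt n)$.

At each such time, $S=H$ has probability at least $(e^{-2Y_0}/n)^k$. So the lower frequency of $g$ is at least a positive constant independent of $L$. The upper frequency of $-g$ is at most $1/L$.

Choosing $g$ lowers $\sum_im_i$ by $\epsilon(n-6)$, choosing $-g$ raises it by the same amount, and the other choices preserve it. For large $L$ the mean margin therefore tends to $-\infty$ linearly. Since $d(t)=o(t)$, so does every margin. □

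## 6. DISCUSSION

Accuracy on a bootstrap sample is enough for boosting, even if the learner overfits arbitrarily, but the accuracy required is about 90% rather than just over 50%. The dictionary of Theorem 4 has VC dimension of order $n$, and uniform convergence shows that this is unavoidable. These are worst-case results, and we do not claim that tree learners attain them on typical data.

Several questions remain:

- Is the critical error exactly $q^*$ for the logistic and Huberized losses? Our bounds leave a gap of $0.0005$.
- What is the critical error for $c>\nu$? Theorem 3 still holds there, but we expect the later jumps of the Poisson median to give a larger value.
- What happens if the step is set by line search on the full training loss? The proof of Theorem 3(b) still applies, but the proof of Theorem 4 needs a fixed small step.

The closest earlier guarantees for boosting by resampling that we know of are those of [8] and [3]. They make the resample large relative to the VC dimension, and in return tolerate any error below $1/2$. Theorem 3 removes the capacity condition, and Theorem 4 gives the exact cost of removing it.

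The constant $\ln2$ appears in the study of bagged nearest neighbours by [7], as the resampling ratio at which a point is drawn with probability one half. It is the zero of our curve $q^*(c)$. Support vector machines with kernels built from a boosting dictionary were studied by [10]. The norm comparison in Theorem 6 is the perceptron argument of [9], and [11] proves a related result for stochastic gradient descent. The new ingredient in that theorem is that error minimization on two points produces such an update on average. Inequality (7) is Lindley's reflection argument from queueing theory, and Theorem 7 uses a standard Foster-type drift argument.
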